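\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\propose}{\textsc{Propose}}

\title{Navigable Networks and the Cost of Comparison-Based Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In greedy content search, a user locates a target in a database of $n$ objects by repeatedly comparing a newly proposed object with the best one she has seen so far. Karbasi, Ioannidis and Massouli\'e designed a search policy that imitates the shortcut edges of a small-world network, and bounded its cost in terms of the entropy and the doubling constant of the demand.

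We show that the cost is governed by the \emph{local} edges of the network, and that no assumption on dimension is needed. A directed graph is navigable if, for every target, every other object has a neighbor closer to that target. If a navigable graph of out-degree $\Delta$ exists, a target drawn from a distribution of entropy $H$ can be found with $O(1+H\Delta/\log\Delta)$ comparisons on average, however long the routes in the graph are. Conversely, a policy that never needs more than $W$ comparisons yields a navigable graph of out-degree $W$. Hence a database can be searched greedily at polylogarithmic cost if and only if it has a navigable graph of polylogarithmic degree. In the absence of ties, the worst-case cost per bit of entropy is $\Delta/(2\log\Delta)+O(1)$.

We also determine the approximability of the two optimization problems posed by these authors. Optimal content search is NP-hard to approximate within $n^{1-\epsilon}$, but has an $O(\log n)$-approximation when the starting object is chosen adversarially. For small-world network design with at least $4n^{1+\gamma}$ shortcuts, $0\le\gamma<1/2$, the ratio $O(n^{1/2-\gamma})$ is achievable and its exponent is optimal unless P${}={}$NP.
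\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper asks which databases can be searched efficiently through comparisons. A user has in mind a target object that she can recognize but cannot describe, such as a face or a piece of music. The database shows her the best object found so far together with a new one. She keeps whichever is closer to her target, and the process goes on until the target appears. This is \emph{greedy content search}, and the designer's task is to choose the proposals so that it ends quickly.

Karbasi, Ioannidis and Massouli\'e \cite{KIM} studied this task when some targets are more popular than others, and related it to \emph{small-world network design}. In the latter problem the objects are joined by \emph{local} edges, which guarantee that a message can always move closer to its destination. The designer adds \emph{shortcut} edges to make the routes short. It is shown in \cite{KIM} that one distribution serves both for drawing shortcuts and for drawing proposals. In each case the cost is $O(c^3HH_{\max})$, where $c$, $H$ and $H_{\max}$ are the doubling constant, the entropy and the max-entropy of the target distribution.

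This leaves two basic questions. First, a small doubling constant is sufficient for fast search, but it is far from necessary. What is the right condition, and is the link to networks more than an analogy? Second, how well can the two problems be solved on a given instance? The complexity of content search and the approximability of network design are both listed as open in \cite{KIM}. We answer these questions as follows.

\begin{itemize}
\item In any metric space, local edges of out-degree $\Delta$ imply a search cost of $O(1+H\Delta/\log\Delta)$. The policy is deterministic and runs in polynomial time. We also find the optimal leading constant.
\item We prove a converse. The least possible degree of the local edges determines the worst-case cost of every database up to a logarithmic factor.
\item For every target distribution, we compute a policy within a factor $O(\log n)$ of the best one, when the starting object is chosen adversarially.
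\item When the starting object is part of the demand, content search is NP-hard to approximate within $n^{1-\epsilon}$.
\item We determine the worst-case cost of network design up to logarithmic factors, and the optimal exponent of its approximation ratio. There are databases on which search costs $O(\log n)$, while every memoryless policy and every network with $O(n)$ shortcuts costs $n^{\Omega(1)}$.
\end{itemize}

The first result may be unexpected, since local edges promise nothing about the amount of progress made in a step. The idea is to follow improving steps inside the algorithm, without consulting the user. Either such a walk meets a pair of objects on which the remaining candidates disagree, or the candidates agree well enough for the search to jump to the end of the walk in a single comparison.

Section~\ref{sec:related} reviews related work. Sections~\ref{sec:defs} and~\ref{sec:problem} set up the notation and the two problems. Section~\ref{sec:results} states our theorems, Section~\ref{sec:algorithm} describes the search algorithm, and Section~\ref{sec:analysis} contains the proofs. Two extensions appear in Section~\ref{sec:extensions}, and open problems in Section~\ref{sec:conclusions}.

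\section{Related Work}\label{sec:related}

Search with a comparison oracle goes back to Goyal, Lifshits and Sch\"utze \cite{GLS}. Their guarantees, like those of \cite{LZ,Tschopp}, depend on a disorder constant, which measures how far ranks are from satisfying the triangle inequality. Heterogeneous demand was introduced in \cite{KIM}, together with a lower bound of $H(c-1)/(2\log c)$. The factor $H_{\max}$ was later removed from the upper bound at the price of a higher power of $c$ \cite{HotOrNot,RankNets}. Our bound in terms of $\Delta$ is incomparable with these: either of $c$ and $\Delta$ can be constant while the other grows with $n$. Unlike a small $c$, however, a small $\Delta$ is necessary for fast greedy search from every starting object.

The closest results to our upper bound concern shortest-path metrics. Emamjomeh-Zadeh, Kempe and Singhal \cite{EKS} find a target in any undirected graph with $\log n$ queries, each of which returns an edge on a shortest path to it. For trees of degree $\Delta$ they need about $(\Delta/\log\Delta)\log n$ edge queries, matching a lower bound of Ben-Asher and Farchi \cite{BF}. In general graphs $O(\Delta\log n)$ edge queries suffice \cite{DTUW}; see also \cite{DGP}. These algorithms query at a median of the remaining candidates. They rely on the metric being the path metric of the graph, and on the freedom to move anywhere between queries. We have neither property: our graph is directed, its distances need not resemble the metric, and the winner of each comparison must take part in the next one.

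Like generalized binary search \cite{Dasgupta,Nowak}, which was applied to comparisons in \cite{RankNets}, our algorithm maintains the set of candidates consistent with the answers and looks for queries that split it. Nowak \cite{Nowak} derives such queries from a neighborhood structure, and Kane \emph{et al.} \cite{KLMZ} bound the cost of comparisons through an inference dimension. Our argument rests on the triangle inequality for binary choice probabilities, which is classical in the theory of random orderings \cite{BM}. The sharp constant uses a guessing inequality of McEliece and Yu \cite{MY}.

If arbitrary pairs may be compared and there are no ties, content search is an optimal decision tree problem and has an $O(\log n)$-approximation \cite{GNR}. Our hardness results come from the rule that the winner stays. This rule can encode precedence constraints between queries, of the kind studied in AND/OR scheduling \cite{GM} and, for decision trees, in \cite{SD}.

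Small-world design originates with Kleinberg \cite{Kleinberg}, and navigable graphs are now central to nearest neighbor search. They exist with degree $2^{O(D)}$ in $D$-dimensional Euclidean space \cite{AM} and with $\tilde O(n^{3/2})$ edges for any distance function without ties \cite{Diwan}. The sparsest one can be approximated within a factor $\Theta(\log n)$ \cite{KPW,Conway}. These results concern the degree, and not the length of greedy routes. Our upper bound for network design interpolates between the construction of \cite{Diwan} and the $O(\sqrt n)$ hops obtained from uniformly random shortcuts (see \cite{FGKLL}). Our lower bound uses many long paths with small overlaps, an idea that appears in \cite{Hesse} and, for neighborhoods, in \cite{Diwan}.

\section{Definitions and Notation}\label{sec:defs}

We follow the notation of \cite{KIM}. Logarithms are in base two.

\subsection{Objects and Comparison Oracle}

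The database is a set $\Nn$ of $n\ge2$ objects in a metric space with distance $d$. We write $x\prec_t y$ if $d(x,t)<d(y,t)$. Given $x$ and $y$, the comparison oracle for a hidden target $t$ returns the one closer to $t$. We call it the \emph{winner} and the other the \emph{loser}. If $d(x,t)=d(y,t)$, the oracle may return either.

\subsection{Demand and Entropy}

A \emph{demand} is a probability distribution $\lambda$ on pairs $(s,t)$ of a source and a target. Its second marginal $\mu$ is the \emph{target distribution}, and the support $\Tt$ of $\mu$ is the \emph{target set}. The entropy of $\mu$ is $H(\mu)=\sum_{t\in\Tt}\mu(t)\log(1/\mu(t))$. An instance has \emph{no ties} if, for each $t\in\Tt$, the distances from $t$ to the objects are distinct.

\subsection{Navigable Graphs}

A set $\Ll$ of directed edges on $\Nn$ is \emph{navigable} if for every $t\in\Tt$ and every $x\ne t$ there is an edge $(x,u)\in\Ll$ with $u\prec_t x$. This is the requirement placed on local edges in \cite[Property~1]{KIM}, except that there it is imposed for all $t\in\Nn$. The graphs in our lower bounds satisfy that stronger form. The \emph{degree} of $\Ll$ is its maximum out-degree, and $\Delta^*$ denotes the least degree of a navigable graph.

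\section{Problem Statement}\label{sec:problem}

\subsection{Content Search Through Comparisons}

Greedy content search keeps a \emph{current object}, initially the source $s$. At each step a \emph{selection policy} $\Ff$ proposes an object, which the oracle compares with the current one. The winner becomes the current object. The search ends when $t$ is proposed, or at once if $s=t$. The policy may be randomized, and may depend on the metric, the demand, the source and the answers so far.

Let $C_\Ff(s,t)$ be the expected number of proposals, under the least favorable resolution of ties. Our upper bounds thus hold for every oracle. Our lower bounds hold already for the \emph{conservative} oracle, which keeps the current object in a tie. The problem CSTC of \cite{KIM} is to minimize
$$\bar C_\Ff=\sum_{s,t}\lambda(s,t)\,C_\Ff(s,t).$$
We also consider \emph{robust} CSTC, in which only $\mu$ is given and the objective is
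$$\hat C_\Ff=\sum_t\mu(t)\max_s C_\Ff(s,t).$$
This is the largest value of $\bar C_\Ff$ over all demands with target distribution $\mu$. The upper bound of \cite{KIM} is in fact a bound on $\hat C_\Ff$.

A policy has \emph{$B$ bits of memory} if each proposal is drawn afresh from a distribution determined by the current object and by one of $2^B$ states. The state may be updated arbitrarily after each answer. The memoryless policies of \cite{KIM} are the case $B=0$.

\subsection{Small-World Network Design}

Here a navigable graph $\Ll$ and a budget $\beta$ are given. The designer chooses a possibly random set $\Ss$ of at most $\beta$ further directed edges. \emph{Greedy forwarding} passes a message to the out-neighbor in $\Ll\cup\Ss$ that is closest to $t$, until it reaches $t$. The problem SWND is to minimize the expected number of hops $\bar C_\Ss$ when $(s,t)$ is drawn from $\lambda$.

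\section{Main Results}\label{sec:results}

Our central result is that local edges alone make content search fast. For $\Delta\ge2$, let
$$\kappa(\Delta)=\max\left\{8,\ \frac{\Delta+1}{\max\{1,\ \log\Delta-\log\log\Delta-2\}}\right\},$$
so that $\kappa(\Delta)=(1+o(1))\Delta/\log\Delta$ as $\Delta\to\infty$.

\begin{theorem}\label{th:main}
Given $\mu$ and a navigable graph of degree at most $\Delta$, where $\Delta\ge2$, there is a deterministic polynomial-time policy $\Ff$ such that
$$C_\Ff(s,t)\le 2+\kappa(\Delta)\log\frac1{\mu(t)}\qquad\text{for all }s\in\Nn,\ t\in\Tt.$$
In particular, $\bar C_\Ff\le 2+\kappa(\Delta)H(\mu)$ for every demand with target distribution $\mu$.
\end{theorem}

The proof is in Section~\ref{pf:main}. With \cite{AM}, the theorem gives cost $2^{O(D)}(1+H(\mu))$ for every demand in $D$-dimensional Euclidean space, although the doubling constant of $\mu$ is unbounded even on a line. It gives $O(1+H(\mu))$ for the path metric of any weighted graph of bounded degree. For the uniform demand on a complete binary tree, for example, $c=\Omega(\sqrt n)$ and the bounds of \cite{KIM,RankNets} exceed $n$.

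The next theorem, proved in Section~\ref{pf:converse}, shows that the hypothesis is necessary.

\begin{theorem}\label{th:converse}
Let $W$ and $W_{\rm r}$ be the least values of $\max_{s\in\Nn,t\in\Tt}C_\Ff(s,t)$ over deterministic and over randomized policies, respectively. Then
$$\Delta^*\le W\le 2+\kappa(\max\{\Delta^*,2\})\log n\qquad\text{and}\qquad \frac{\Delta^*}{2\lceil\log n\rceil}\le W_{\rm r}\le W.$$
\end{theorem}

Thus greedy content search has polylogarithmic worst-case cost exactly when a navigable graph of polylogarithmic degree exists. If $\Delta^*\ge n^\epsilon$ for a fixed $\epsilon>0$, then $W=\Theta(\Delta^*)$.

The leading constant in the per-target bound of Theorem~\ref{th:main} is optimal for deterministic policies. Without ties, the average cost can be halved, and this too is optimal.

\begin{theorem}\label{th:sharp}
(i) If there are no ties, then given $\lambda$ and a navigable graph of degree at most $\Delta$, where $\Delta\ge 2$, a deterministic polynomial-time policy achieves
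$$\bar C_\Ff\le 2+\left(\frac{\Delta-1}{2\log\Delta}+\frac72\right)H(\mu).$$
(ii) For all integers $\Delta\ge3$ and $K\ge1$ there is an instance with no ties, a single source $s$, $\Delta^*\le\Delta$ and $H(\mu)=K\log(\Delta-1)$, on which every policy has
$$\bar C_\Ff\ge\frac{\Delta-2}{2\log\Delta}\,H(\mu).$$
On this instance, every deterministic policy has a target $t$ with $C_\Ff(s,t)\ge\frac{\Delta-2}{\log\Delta}\log\frac1{\mu(t)}$.
\end{theorem}

The proof is in Section~\ref{pf:sharp}. The main term in (i) is the lower bound $H(c-1)/(2\log c)$ of \cite{KIM}, with the degree in place of the doubling constant.

The degree $\Delta^*$ can be large because of a few unpopular targets. The following theorem, proved in Section~\ref{pf:robust}, adapts to the distribution.

\begin{theorem}\label{th:robust}
Given the metric and $\mu$, one can compute in polynomial time a deterministic polynomial-time policy $\Ff^*$ such that $\hat C_{\Ff^*}\le 544\log n\cdot\hat C_\Ff$ for every randomized policy $\Ff$.
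\end{theorem}

No such result holds when the source is specified, unless P${}={}$NP.

\begin{theorem}\label{th:hard}
For every $\epsilon>0$, the following hold for Euclidean instances with a single source.

(i) CSTC is NP-hard to approximate within $n^{1-\epsilon}$, even if $\mu$ is uniform on $\Tt$.

(ii) On instances with no ties, CSTC is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$.
\end{theorem}

The proof is in Section~\ref{pf:hard}. Proposing all targets in turn is an $n$-approximation, so the exponent in (i) is optimal.

We now turn to networks. Theorem~\ref{th:main} cannot be obtained by imitating shortcuts, because good shortcuts need not exist.

\begin{theorem}\label{th:network}
(i) For every SWND instance with $\beta\ge4n$, one can sample in expected polynomial time a set $\Ss$ of at most $\beta$ edges under which every pair $(s,t)\in\Nn\times\Tt$ needs $O(1+n^{3/2}/\beta)$ hops in expectation.

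(ii) For infinitely many $n$ there are a Euclidean database, a navigable graph of degree at most $5$ and a demand such that, for every $\beta\ge n$, every set $\Ss$ of at most $\beta$ shortcuts and every policy $\Ff$ with $B$ bits of memory,
$$\bar C_\Ss\ge\frac{n^{3/2}}{16\,\beta\log^2n}\qquad\text{and}\qquad\bar C_\Ff\ge\frac{n^{1/4}}{6\cdot2^{B/2}\log n}.$$
\end{theorem}

The proof is in Section~\ref{pf:network}. On the instances of (ii), the policy of Theorem~\ref{th:main} makes $O(\log n)$ proposals and needs to remember only the source and the answers. So $\Theta(\log n)$ bits of memory are necessary and sufficient there for polylogarithmic cost.

Every pair with $s\ne t$ needs at least one hop, so part (i) is an $O(1+n^{3/2}/\beta)$-approximation for SWND. It ignores the demand altogether. Our last theorem, proved in Section~\ref{pf:swnd}, shows that its ratio is nevertheless essentially the best possible.

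\begin{theorem}\label{th:swnd}
Fix $\epsilon>0$ and $0\le\gamma<1/2$. SWND is NP-hard to approximate within $n^{1-\epsilon}$. On instances with $\beta\ge4n^{1+\gamma}$, it is NP-hard to approximate within $n^{1/2-\gamma-\epsilon}$.
\end{theorem}

\section{Search Algorithm}\label{sec:algorithm}

\subsection{Finding an Informative Object}

Let $\pi$ be a probability distribution on targets. For objects $u,v$, define
$$p(u,v)=\pi(\{t:u\prec_t v\}).$$
If $u$ loses a comparison against $v$, targets of total mass $p(u,v)$ are ruled out. Since $u\prec_t v$ implies $u\prec_t w$ or $w\prec_t v$, we have
\begin{equation}\label{eq:triangle}
p(u,v)\le p(u,w)+p(w,v)\qquad\text{for all }u,v,w.
\end{equation}

\begin{lemma}\label{lem:key}
For every $x\in\Nn$ and $\delta>0$, one can find with $O(n^3)$ operations an object $y$ such that $y=x$ or $p(y,x)\ge\delta$, together with one of the following:
\begin{itemize}
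\item[(a)] an object $z$ with $p(y,z)\ge\delta$ and $p(z,y)\ge\delta$;
\item[(b)] the guarantee that $p(z,y)<2\delta$ for all $z\in\Nn$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We grow a sequence of distinct objects $x_0=x,x_1,\dots,x_k$ satisfying
\begin{equation}\label{eq:invariant}
p(x_i,x_j)<\delta\le p(x_j,x_i)\qquad\text{for all }i<j\le k.
\end{equation}
By \eqref{eq:invariant}, every member of the sequence meets the first requirement on $y$.

If $p(z,x_k)<2\delta$ for all $z$, we return $y=x_k$ with (b). Otherwise, take $z$ with $p(z,x_k)\ge2\delta$. By \eqref{eq:triangle} and \eqref{eq:invariant},
$$p(z,x_i)\ge p(z,x_k)-p(x_i,x_k)>\delta\qquad\text{for all }i\le k.$$
In particular, $z$ is not in the sequence. If $p(x_i,z)\ge\delta$ for some $i\le k$, we return $y=x_i$ and $z$ with (a). If not, appending $x_{k+1}=z$ preserves \eqref{eq:invariant}. There are at most $n$ steps, and each takes $O(n^2)$ operations.
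\end{IEEEproof}

The disagreement among the candidates does not accumulate along the sequence. As soon as it reaches $\delta$ for some pair, however far apart, that pair is itself an informative query.

\subsection{Greedy Content Search}

Algorithm~\ref{alg:search} keeps the current object $x$ and a set $V$ of candidates. The operation $\propose(y)$ submits $x$ and $y$ to the oracle, and ends the search if $y$ is the target. Otherwise it sets $x$ to the winner, and removes from $V$ both $y$ and every candidate to which the loser is strictly closer than the winner. The target is therefore never removed from $V$, and the current object is never in $V$.

\begin{algorithm}[t]
\caption{Greedy Content Search with Memory}\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE source $s$, distribution $\mu$ with support $\Tt$, navigable graph $\Ll$, threshold $\delta$.
\STATE $x\gets s$; $V\gets\Tt\setminus\{s\}$
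\WHILE{$V\ne\emptyset$}
\STATE Let $\pi$ be $\mu$ conditioned on $V$.
\IF{$\pi(v)\ge\delta$ for some $v\in V$}
\STATE $\propose(v)$.
\ELSE
\STATE Apply Lemma~\ref{lem:key} to $\pi$, $x$ and $\delta$, obtaining $y$.
\STATE If $y\ne x$, $\propose(y)$.
\IF{the current object is now $y$}
\STATE In case (a), $\propose(z)$.
\STATE In case (b), $\propose(u)$ for each out-neighbor $u$ of $y$ in turn.\label{line:scan}
\ENDIF
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We call an iteration of the loop a \emph{round}. A round is \emph{long} if it proposes the neighbors of $y$ in line~\ref{line:scan}, and \emph{short} otherwise.

\section{Analysis}\label{sec:analysis}

A randomized policy is a mixture of deterministic ones. When we bound $\bar C_\Ff$ from below for a fixed oracle and unrestricted memory, we may therefore assume that $\Ff$ is deterministic. The same applies to $\Ss$.

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

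\begin{lemma}\label{lem:rounds}
Consider a round that does not end the search, and let $V$ and $V'$ be the candidate sets before and after it. Whatever the answers are, a short round makes at most $2$ proposals and has $\mu(V')\le(1-\delta)\mu(V)$. A long round makes at most $\Delta+1$ proposals and has $\mu(V')\le2\delta\mu(V)$.
\end{lemma}

\begin{IEEEproof}
The numbers of proposals are clear. A short round is of one of three kinds. It may remove a candidate $v$ with $\pi(v)\ge\delta$. It may see $y$ lose against $x$, which removes mass $p(y,x)\ge\delta$. Or it may compare $y$ with $z$, which removes mass $p(y,z)\ge\delta$ or $p(z,y)\ge\delta$.

Let $u$ be the current object at the end of a long round, and let $v\in V'$. In every comparison of the round, the winner is at least as close to $v$ as the loser. Hence $u$ is at least as close to $v$ as every out-neighbor of $y$. Since $y$ has been the current object, $v\ne y$, and navigability gives $u\prec_v y$. By (b), $\pi(V')\le p(u,y)<2\delta$.
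\end{IEEEproof}

Run Algorithm~\ref{alg:search} with $\delta=\min\{1/4,\ 2\log\Delta/\Delta\}$. Then
$$\frac{2}{\log(1/(1-\delta))}\le\frac2\delta=\max\left\{8,\frac{\Delta}{\log\Delta}\right\}\le\kappa(\Delta),\qquad\frac{\Delta+1}{\log(1/(2\delta))}\le\kappa(\Delta).$$
By Lemma~\ref{lem:rounds}, every round except the last makes at most $\kappa(\Delta)\log(\mu(V)/\mu(V'))$ proposals. If the last round is long, then $\pi(t)<\delta$ at its start, so the same bound holds for it with $V'=\{t\}$. If it is short, it makes at most two proposals. The logarithms telescope to at most $\log(1/\mu(t))$, and the theorem follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:converse}}\label{pf:converse}

The upper bound on $W$ is Theorem~\ref{th:main} with $\mu$ uniform on $\Tt$.

For the lower bounds, fix a policy $\Ff$ and an object $x$. Let $Y^x_1,Y^x_2,\dots$ be the proposals that $\Ff$ makes from source $x$ if every answer is $x$ and the search is never stopped. The law of this sequence does not involve the target. For a target $t\ne x$, let
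$$A(x,t)=\min\{k:Y^x_k\prec_t x\}.$$
Under the conservative oracle, the search for $t$ follows this sequence up to step $A(x,t)$ and cannot end earlier. Hence
\begin{equation}\label{eq:first}
\E[A(x,t)]\le C_\Ff(x,t).
\end{equation}

If $\Ff$ is deterministic with worst-case cost $W$, the edges from each $x$ to $Y^x_1,\dots,Y^x_W$ form a navigable graph. So $\Delta^*\le W$.

Now let $\Ff$ be randomized with worst-case cost $C$. By \eqref{eq:first} and Markov's inequality, $\Pr(A(x,t)>\lfloor2C\rfloor)<1/2$. Join $x$ to the first $\lfloor2C\rfloor$ terms of each of $\lceil\log n\rceil$ independent copies of the sequence. For each target $t\ne x$, the probability that no neighbor is closer to $t$ is less than $1/n$. Some outcome therefore works for all targets, and $\Delta^*\le2C\lceil\log n\rceil$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:sharp}}\label{pf:sharp}

We use the following inequality, and include its short proof.

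\begin{lemma}[McEliece and Yu \cite{MY}]\label{lem:guess}
If a random variable $I$ takes the values $1,\dots,\Delta$ with non-increasing probabilities, then $\E[I]-1\le\frac{\Delta-1}{2\log\Delta}H(I)$.
\end{lemma}

\begin{IEEEproof}
The law of $I$ is a mixture, with weights $w_j$, of the uniform laws on $\{1,\dots,j\}$. Thus $\E[I]-1=\sum_jw_j(j-1)/2$, and $H(I)\ge\sum_jw_j\log j$ by concavity of entropy. Concavity of the logarithm gives $j-1\le\frac{\Delta-1}{\log\Delta}\log j$ for $1\le j\le\Delta$.
\end{IEEEproof}

\emph{Part (i).} Fix the source $s$, and let $\mu_s$ be the conditional law of the target. Run Algorithm~\ref{alg:search} with $\mu_s$ and $\delta=1/3$, with one change. In line~\ref{line:scan}, always propose the neighbor of $y$ that is most likely to beat $y$ given the answers so far, and end the round at the first win. Call this step a \emph{scan}, and let $I$ be its number of proposals. By navigability, $I\le\Delta$. The mass of the remaining candidates for which a given neighbor beats $y$ can only decrease during the scan. So, given the history before the scan, $I$ has non-increasing probabilities.

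Every round that does not end the search multiplies $\mu_s(V)$ by at most $2/3$. For short rounds this is Lemma~\ref{lem:rounds}. After a scan won by $u$, all remaining candidates $v$ satisfy $u\prec_v y$, because there are no ties, and $p(u,y)<2/3$ by (b). The expected number of rounds is thus at most $1+H(\mu_s)/\log(3/2)$. Each round makes at most two proposals, plus $I-1$ if it contains a scan.

View the search as a decision tree in which each scan is a single node. The path taken is a function of $t$. By the chain rule, the entropies of the outcomes at the nodes, weighted by the probabilities of reaching them, sum to at most $H(\mu_s)$. By Lemma~\ref{lem:guess}, the expected sum of $I-1$ over all scans is at most $\frac{\Delta-1}{2\log\Delta}H(\mu_s)$. The claim follows because $2/\log(3/2)<7/2$ and the average of $H(\mu_s)$ over $s$ is at most $H(\mu)$.

\emph{Part (ii).} The argument follows the lower bounds of \cite{BF,KIM}. Let $D=\Delta-1$, and let $\Nn$ be the vertex set of the complete $D$-ary tree of depth $K$, with its path metric. Edges to leaves have length greater than $2K$, and other edges have length less than $1$. The lengths are linearly independent over $\mathbb Q$, so no vertex is equidistant from two others. The tree edges, taken in both directions, form a navigable graph of degree at most $\Delta$. The source is the root and $\mu$ is uniform on the leaves.

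A leaf other than $t$ is farther from $t$ than every inner vertex. So the current object is always an inner vertex, and proposing a leaf reveals only whether it is $t$. Comparing two inner vertices reveals only on which side of the midpoint between them $t$ lies. Every proposal thus amounts to a test ``is $t$ in the subtree of $w$?'', and the last test has $w=t$.

Keep track of the deepest vertex confirmed to have $t$ in its subtree, initially the root. A \emph{probe} tests a child of that vertex that has not been probed before. The test of any $w$ can be answered by probing along the path towards $w$ until the answer is known, and at most one of these probes fails. The number of proposals is therefore at least the number of failed probes.

Given all earlier probes, the correct child is uniform among those not yet probed. So the number of failures at each level is uniform on $\{0,\dots,D-1\}$, given the earlier levels. All $K$ levels are completed when $t$ is confirmed. There are thus $K(D-1)/2$ failures on average, and $K(D-1)$ for some target. Both bounds follow, since $H(\mu)=\log(1/\mu(t))=K\log D\le K\log\Delta$.\hfill$\blacksquare$

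\subsection{Proof of Theorem~\ref{th:robust}}\label{pf:robust}

We sort the targets by the fractional degree needed to serve them. For $j=0,\dots,\lceil\log n\rceil$, solve the linear program
\begin{align*}
\text{minimize}\quad&\textstyle\sum_{t\in\Tt}\mu(t)(1-u_t)\\
\text{subject to}\quad&\textstyle\sum_yw_{xy}\le2^j&&(x\in\Nn),\\
&\textstyle\sum_{y:\,y\prec_t x}w_{xy}\ge u_t&&(t\in\Tt,\ x\ne t),
\end{align*}
with $w_{xy}\ge0$ and $0\le u_t\le1$. Let $m_j$ be its value, and let $\Tt_j=\{t:u_t\ge1/2\}$ for an optimal solution $(w,u)$. Then $\mu(\Tt\setminus\Tt_j)\le2m_j$. For the last $j$ we have $\Tt_j=\Tt$, because $w\equiv1$, $u\equiv1$ is feasible.

The policy $\Ff^*$ works in stages $j=0,1,\dots$. Stage $j$ runs Algorithm~\ref{alg:search} from the current object, with the uniform distribution on $\Tt_j$ and $\delta=2^{-j-3}$, until the target is found or $V$ is empty.

Case (b) never occurs, so no graph is needed. Indeed, when Lemma~\ref{lem:key} is invoked, every $y$ has $\pi(y)<\delta<1/2$, and so
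$$\sum_zw_{yz}\,p(z,y)=\sum_t\pi(t)\sum_{z:\,z\prec_t y}w_{yz}\ge\frac{1-\pi(y)}2\ge\frac14.$$
Hence $p(z,y)\ge2^{-j-2}=2\delta$ for some $z$.

All rounds are therefore short. Lemma~\ref{lem:rounds} holds for arbitrary answers, so it applies even when $t\notin\Tt_j$. Stage $j$ thus makes at most $2(1+2^{j+3}\ln n)\le2^{j+4}\log n$ proposals. Let $j(t)$ be the first $j$ with $t\in\Tt_j$. The search ends in stage $j(t)$ at the latest, so $\max_sC_{\Ff^*}(s,t)\le32\cdot2^{j(t)}\log n$. Since $2^{j(t)}=1+\sum_{j<j(t)}2^j$, we get
\begin{equation}\label{eq:stages}
\hat C_{\Ff^*}\le32\log n\,\Big(1+2\sum_j2^jm_j\Big).
\end{equation}

Now take any policy $\Ff$, with $Y^x_k$ and $A(x,t)$ as in Section~\ref{pf:converse}. Let $a_t=\max_{x\ne t}\E[A(x,t)]\ge1$. For $j\ge1$, set
$$w_{xy}=2\Pr\big(y\in\{Y^x_1,\dots,Y^x_{2^{j-1}}\}\big),$$
and let $u_t$ be $1$ if $a_t\le2^{j-2}$ and $0$ otherwise. By Markov's inequality, this solution is feasible. Hence $m_j\le\mu(\{t:2^j<4a_t\})$, which also holds trivially for $j=0$. Summing over $j$ gives $\sum_j2^jm_j\le8\sum_t\mu(t)a_t$. By \eqref{eq:stages} and \eqref{eq:first},
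$$\hat C_{\Ff^*}\le32\cdot17\log n\sum_t\mu(t)a_t\le544\log n\cdot\hat C_\Ff.$$
This proves the theorem.\hfill$\blacksquare$

The middle expression involves only the time $\Ff$ needs to make its \emph{first} improvement from the worst source. In this sense, a whole search is at most $O(\log n)$ times as costly as a single step.

\subsection{Proof of Theorem~\ref{th:hard}}\label{pf:hard}

Our remaining constructions specify only the order of the distances. The following standard fact makes them Euclidean.

\begin{lemma}\label{lem:embed}
Let $g$ be a symmetric real function on pairs of distinct objects. Then $\Nn$ can be embedded in $\mathbb R^n$ so that $d(u,v)$ is a strictly increasing function of $g(u,v)$.
\end{lemma}

\begin{IEEEproof}
Scale $g$ so that $|g|<1/n$. The matrix with unit diagonal and off-diagonal entries $-g(u,v)$ is diagonally dominant, hence positive definite. It is the Gram matrix of unit vectors with squared distances $2+2g(u,v)$.
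\end{IEEEproof}

We take $\Nn=\Aa\cup\Tt$, where $\Aa$ is a set of auxiliary objects, and prescribe $g(a,t)$ for $a\in\Aa$ and $t\in\Tt$. Pairs of targets receive distinct values larger than all of these. The source is in $\Aa$, so a wrongly proposed target always loses.

\paragraph{Groups and kits}
The targets are divided into \emph{groups} of size $M=2^b$, and the members of a group are labeled by the $b$-bit strings. The source has $g(s,t)=0$ for all $t$. A \emph{kit} for a group $G$ consists of objects $e_0,\dots,e_b$ and comes with a list of other groups that it \emph{forbids}. We set
$$g(e_j,t)=\begin{cases}-1-j&\text{if $t\in G$, and $j=0$ or bit $j$ of $t$ is $1$},\\-2-b&\text{if $t$ is in a forbidden group},\\1&\text{otherwise}.\end{cases}$$
The objects of a kit are \emph{traps} for the groups it forbids. All auxiliary objects outside the kits will have values that are greater than $-1$ and constant on each group.

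Suppose that the current object has value in $(-1,0]$ and that the groups forbidden by a kit have been excluded. To \emph{try} the kit, propose $e_0$. If it loses, $G$ is excluded. If it wins, then $t\in G$, and proposing $e_1,\dots,e_b$ reveals the label of $t$. In that case the search ends after $b+2$ proposals in all.

For the lower bounds, fix a deterministic policy and the conservative oracle. Until an object from one of its own kits is proposed, all members of a group that have not yet been proposed give the same answers. Call the resulting sequence of proposals the \emph{run} of the group. The group is \emph{served} if its run reaches an object of one of its own kits before any trap for it. Once a trap is the current object, the group's own kit objects always lose. So the members of an unserved group all see the same proposals until they are found. They are found at distinct times, and
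\begin{equation}\label{eq:unserved}
\text{the average cost in an unserved group is at least }M/2.
\end{equation}

\paragraph{Part (i)}
Take a 3SAT formula with $v$ variables and $m$ clauses. There are groups $G_0,G_1,\dots,G_m$, with one kit each, and $\mu$ is uniform on their union. The kit of $G_0$ forbids all other groups, and every other kit forbids $G_0$. For each literal $\ell$ of variable $i$ we add an object with
$$g(\ell,t)=\begin{cases}1&\text{if $t\in G_c$ for a clause $c$ containing $\ell$},\\-i/(v+1)&\text{otherwise}.\end{cases}$$

Suppose that the formula is satisfiable. Propose the true literals in the order $i=1,\dots,v$. All of them win if and only if $t\in G_0$. In that case try the kit of $G_0$, and otherwise try the other kits in turn. The cost is at most $v+m+b+1$.

Suppose that the formula is unsatisfiable. We claim that some group is unserved. If $G_0$ is served, the first kit object in its run belongs to its own kit. The proposals that won before that moment are literals of strictly increasing variables, because the oracle is conservative. They form a partial assignment, so some clause $c$ contains none of them. For members of $G_c$, these winners have the same values as for $G_0$, and every other literal has at least the value it has for $G_0$. The run of $G_c$ therefore coincides with that of $G_0$ up to the kit object, which is a trap for $G_c$. This proves the claim, and \eqref{eq:unserved} gives $\bar C_\Ff\ge M/(2m+2)$.

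Here $n=(m+1)(M+b+1)+2v+1$. If $M$ is a sufficiently large polynomial in $v+m$, the ratio between the two costs exceeds $n^{1-\epsilon}$.

\paragraph{Part (ii)}
We use the following result of Dinur and Safra \cite{DS}. Consider monotone formulas of size $N$ that are an AND of \emph{clauses}, each an OR of \emph{terms}, each an AND of variables. For every $\epsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\epsilon}N}$ the least number $k^*\ge1$ of true variables in a satisfying assignment.

Given such a formula with $m$ clauses, let $L=2N$ and $\eta=1/(2LN^2)$. Let $M$ be the least power of two with $\eta M\ge2LN$. We create three kinds of groups.
\begin{itemize}
\item Each variable has $L$ groups. Each has one kit, which forbids nothing.
\item Each clause has one group, with one kit per term. That kit forbids all groups of the variables in the term.
\item A last group $G_0$ has one kit, which forbids all clause groups.
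\end{itemize}
Each group other than $G_0$ has probability $\eta$, and $\mu$ is uniform within groups. Thus $\mu(G_0)\ge1-1/N$. We remove all ties by adding to $g(a,t)$ a small number that depends only on $a$. This does not affect the discussion of kits above.

Given an optimal assignment, try the kits of the true variables, then the kit of one satisfied term in each clause, then the kit of $G_0$, and then the kits of the remaining variables. No trap is met. The cost is at most $Lk^*+m+b+2$ on $G_0$ and at most $LN+m+b+2$ elsewhere. For large $N$ we have $m+b+2\le L$, so the optimum is at most $3Lk^*$.

Conversely, consider any deterministic policy. If some group is unserved, then $\bar C_\Ff\ge\eta M/2\ge Lk^*$ by \eqref{eq:unserved}. Suppose that all groups are served, and consider the sequence of proposals made when every proposal loses. The run of each group follows this sequence up to its first trap or own kit object.

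Let $r$ be the first step of the sequence that uses the kit of $G_0$. That object is a trap for all clause groups, so a kit of each clause is used before step $r$. Each such kit traps the groups of the variables in its term, so their kits are used earlier still. The variables whose $L$ kits are all used before step $r$ thus satisfy the formula, and $r>Lk^*$. At most $Lk^*\le M/2$ members of $G_0$ are found in the first $Lk^*$ steps. Hence $\bar C_\Ff\ge Lk^*/4$.

The optimum therefore determines $k^*$ within a factor $12$. Since $n$ is polynomial in $N$ and $\epsilon$ is arbitrary, the claim follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:network}}\label{pf:network}

\paragraph{Part (i)}
Let $r=\lceil\sqrt n\,\rceil$ and $k=\min\{r,\lfloor\beta/(4n)\rfloor\}$. For each target $t$, let $N_t$ consist of $r$ objects closest to $t$, with ties broken arbitrarily. Every object links to $k$ independent uniformly random objects. In addition, for each $t$, every object in $N_t$ links to $t$ with probability $k/r$. All choices are independent, and the expected number of links is at most $2nk$.

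Greedy forwarding moves strictly closer to $t$ at each hop. It never revisits an object, so we may reveal the links of an object when the message arrives there. An object has a link into $N_t$ with probability at least $1-e^{-k/r}\ge k/(2r)$. From an object with such a link, the message enters $N_t$ within two hops and never leaves it. Inside $N_t$, each object visited links to $t$ with probability at least $k/r$. The expected number of hops is thus at most $1+3r/k$.

We resample until there are at most $4nk\le\beta$ links. This event has probability at least $1/2$, so conditioning on it at most doubles the expected cost. Finally, $2+6r/k=O(1+n^{3/2}/\beta)$.

\paragraph{Track instances}
The following construction is used here and in Section~\ref{pf:swnd}. Each target $t$ is given a \emph{track} $P_t$, a sequence that starts at a common root $\rho\in\Aa$, continues in $\Aa$, and ends at $t$. Every object lies on a track, and all tracks are increasing in one linear order of $\Nn$. We set $g(a,t)=-i$ if $a$ is at position $i$ of $P_t$, and $g(a,t)=1$ if $a\notin P_t$. As before, pairs of targets receive the largest values. The graph $\Ll$ has an edge from each object of a track to the next, and an edge from every other object to $\rho$. It is navigable.

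To obtain the stronger form of navigability, we add the reverses of the track edges inside $\Aa$. On pairs in $\Aa$, we let $g$ be the distance in the undirected graph of these edges, shifted so as to lie below all other values. A reversed edge never leads forward along a track. Lemma~\ref{lem:embed} supplies the embedding.

Call a path \emph{monotone} for $t$ if each of its steps moves strictly closer to $t$. A monotone path that starts on $P_t$ stays on $P_t$ and moves forward. From such a start, both greedy forwarding and the successive current objects of a content search trace monotone paths.

\paragraph{Part (ii)}
Let $k$ be large and $q=2^k$. There are $q^2$ targets, named by the $2k$-bit strings. Let $c_t$ consist of $q$ independent random bits followed by the name of $t$. For $0\le i\le q+2k$, the object at position $i$ of $P_t$ is the pair $(i,w)$, where $w$ is
\begin{itemize}
\item the last $\min\{i,k\}$ bits of $c_t[1..i]$, if $i\le q+k$;
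\item the string $c_t[q+1..i]$, if $i>q+k$.
\end{itemize}
The last object is identified with $t$. An object has at most two successors and two predecessors on the tracks, so $\Ll$ has degree at most $5$. There are at most $(q+k+1)q+2q^2\le4q^2$ possible objects, so $q^2\le n\le4q^2$. The demand is uniform on the $q^3/2$ pairs $(s,t)$ in which $s$ lies on $P_t$ at a position $i$ with $k\le i<k+q/2$.

Call a pair of objects at positions $i$ and $j$ a \emph{jump} if $k\le i\le q$ and $j\ge i+k$. No local edge is a jump. A track contains a given jump only if $c_t$ has prescribed values on the disjoint blocks $(i-k,i]$ and $(j-k,j]$. Suppose that $r$ of these $2k$ bits belong to the name. Then $q^22^{-r}$ targets have a compatible name, and each has the prescribed random bits with probability $2^{r-2k}$, independently. The expected number of such targets is $1$, so there are $k$ or more with probability at most $1/k!$. There are at most $16^{k+1}<k!$ possible jumps. We may therefore fix the strings so that every jump lies on fewer than $k$ tracks.

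\begin{lemma}\label{lem:tracks}
Let $S$ be a set of at most $\beta$ edges, where $\beta\ge n$. At least half of the pairs $(s,t)$ in the demand have no monotone path from $s$ to $t$ in $\Ll\cup S$ with at most $n^{3/2}/(8\beta\log^2n)$ edges.
\end{lemma}

\begin{IEEEproof}
Let $h=\lfloor q^3/(4\beta k^2)\rfloor$. Mark a pair $(s,t)$, with $s$ at position $i$, if $S$ contains a jump on $P_t$ that starts at a position in $[i,i+hk)$. Each jump lies on fewer than $k$ tracks and marks at most $hk$ pairs on each. So at most $\beta hk^2\le q^3/4$ pairs are marked.

Since $\beta\ge q^2$, we have $i+hk\le q$. For an unmarked pair, each of the first $h$ edges of a monotone path therefore advances by fewer than $k$ positions, and the path has not reached $t$. It thus has more than $q^3/(4\beta k^2)$ edges. This is at least $n^{3/2}/(8\beta\log^2n)$, because $n\le4q^2$ and $2k\le\log n$.
\end{IEEEproof}

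The bound on $\bar C_\Ss$ follows at once.

Now let $\Ff$ have $B$ bits of memory and finite cost, and put $r=\lfloor2\bar C_\Ff\rfloor$. For each object $x$ and each state, sample in advance the proposals to be made on the first $r$ occasions on which the search is at $x$ in that state. Join $x$ to all of them. This gives a random set $S$ of at most $\beta=n2^Br$ edges, independent of $(s,t)$.

By Markov's inequality, the search ends within $r$ proposals with probability greater than $1/2$. When it does, it traces a monotone path in $S$ with at most $r$ edges. So for some outcome of $S$, more than half of the pairs have such a path. Lemma~\ref{lem:tracks} gives $r>\sqrt n/(8\cdot2^Br\log^2n)$. Hence
$$\bar C_\Ff\ge\frac r2\ge\frac{n^{1/4}}{6\cdot2^{B/2}\log n},$$
as claimed.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:swnd}}\label{pf:swnd}

We reduce from \textsc{VertexCover}. Let $(U,E)$ be a graph without isolated vertices, with $U$ ordered. Let $1\le k<|U|$ and $m=|U|+|E|$, and let $q$ be a prime. We use a family of \emph{lines}, each a sequence of $q$ \emph{points}. It is either a single line, or the $q^2$ lines $\{(i,ai+b):0\le i<q\}$ of $\mathbb F_q^2$, ordered by $i$. In both cases, two points lie on at most one common line.

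We build a track instance. The set $\Aa$ contains $\rho$, an object $(p,w)$ for each point $p$ and each $w\in U\cup E$, and an object $z_\ell$ for each line $\ell$. There is a target $(\ell,e)$ for each line $\ell$ and each edge $e=\{u,v\}$, where $u<v$. Its track starts at $\rho$, visits $(p,u),(p,v),(p,e)$ for each point $p$ of $\ell$ in order, and ends with $z_\ell,(\ell,e)$.

On each line, choose $R$ disjoint \emph{segments} of $h=\lfloor q/R\rfloor$ consecutive points. The demand picks a segment and an edge $e=\{u,v\}$, $u<v$, uniformly at random. The source is $(p,u)$, where $p$ is the first point of the segment, and the target is $(\ell,e)$, where $\ell$ is its line. The budget $\beta$ is $k$ times the number of segments.

Suppose that there is a vertex cover of size $k$. For each segment, with first point $p$ and line $\ell$, add a shortcut from $(p,w)$ to $z_\ell$ for each $w$ in the cover. If $u$ is in the cover, the message goes from $(p,u)$ to $z_\ell$ and then to the target. If not, the only neighbor of $(p,u)$ further along the track is $(p,v)$, which has a shortcut to $z_\ell$. The cost is at most $3$.

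Suppose that there is no such cover, and take any set of at most $\beta$ shortcuts. Charge a shortcut to a segment of a line $\ell$ if it starts at an object $(p,w)$ with $p$ in that segment, and ends at $z_\ell$, at a target of $\ell$, or at an object of another point of $\ell$. Each shortcut is charged at most once. So a fraction at least $1/(k+1)$ of the segments is charged $k$ or fewer shortcuts.

A shortcut that starts at $(p,w)$ can help the edge $e$ only if $w=e$ or $w$ is an endpoint of $e$. Since there is no cover of size $k$, each of these segments has an edge $e$ that none of its shortcuts helps. The corresponding message must visit all $h$ points of the segment. The cost is therefore at least $h/((k+1)|E|)\ge h/m^2$.

It is thus NP-hard to approximate within any factor below $h/(3m^2)$. With a single line and $R=1$, we have $n\le(q+2)m$ and $h=q$. With the lines of $\mathbb F_q^2$, we have $q^2\le n\le3mq^2$, and we take $R=\lceil4n^{1+\gamma}/q^2\rceil$. Then $\beta\ge4n^{1+\gamma}$ and $q/R\ge q^{1-2\gamma}/m^{O(1)}$. Taking $q$ to be a sufficiently large polynomial in $m$ gives the factors $n^{1-\epsilon}$ and $n^{1/2-\gamma-\epsilon}$, respectively.\hfill$\blacksquare$

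\section{Extensions}\label{sec:extensions}

\subsection{Arbitrary Rankings}

Our algorithms use neither the triangle inequality for $d$ nor its symmetry. Inequality \eqref{eq:triangle} holds whenever each target ranks the objects, possibly with ties. Theorems~\ref{th:main}, \ref{th:converse}, \ref{th:sharp}(i), \ref{th:robust} and \ref{th:network}(i) therefore hold for any system of rankings in which each target ranks itself strictly first. No disorder inequality is required.

\subsection{Unknown Demand}

Theorem~\ref{th:main} bounds the cost of each target separately, so the demand can be learned while users search. Consider any sequence of $m$ searches with targets in a known set $\Tt$ of size $n'$. In the $i$-th search, give $t$ the weight $(1+m_t^{(i)})/(n'+i-1)$, where $m_t^{(i)}$ counts the earlier searches for $t$.

Let $m_t$ be the final counts and $\hat H$ the entropy of the empirical distribution $m_t/m$. The product of the weights of the actual targets is
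$$\frac{(n'-1)!\,\prod_tm_t!}{(m+n'-1)!}=\binom{m+n'-1}{n'-1}^{-1}\frac{\prod_tm_t!}{m!}\ge(m+1)^{-n}\,2^{-m\hat H}.$$
The average cost per search is hence at most $2+\kappa(\Delta)\big(\hat H+n\log(m+1)/m\big)$. This holds for every $m$, with no stochastic assumption on sources or targets.

\section{Conclusions}\label{sec:conclusions}

We have shown that greedy content search is efficient from every source exactly when the database has a sparse navigable graph. The local edges of that graph matter, and a small amount of memory does the work that shortcuts cannot do. We have also found the optimal exponents in the approximation ratios of CSTC and SWND.

Several questions remain. We do not know whether the factor $O(\log n)$ for robust CSTC can be reduced, or whether CSTC without ties is hard to approximate within a polynomial factor. Our hardness proof for SWND holds the budget fixed, and it does not address Kleinberg's grid. Finally, our policies need the rankings of the objects by the targets. It would be valuable to learn only as much of these rankings as the search requires.

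\end{document}
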